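# How much is regret worth to the greedy set cover algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassin and Levin improved the greedy ratio $H_k$ for weighted $k$-set cover by letting the algorithm withdraw a chosen set. Covered items must stay covered, and a withdrawal must beat the greedy step by a factor $\alpha$. They conjectured that the ratio improves with the number $l$ of sets that may be withdrawn at once. We ask what limits this kind of regret.

For $0<1-\alpha\le \frac1{8k}$, one withdrawal gains at least $(1-\alpha)(H_k-4)/10$ over $H_k$. In the same range, for fixed $l\ge2$ and large $k$, the gain under worst-case tie-breaking is only $O((1-\alpha)H_k/\sqrt k)$. So withdrawing two sets is worse than withdrawing one, and the conjecture is false. Moreover, no choice of $\alpha$ and $l$ gains more than $4H_k^2/k$.

We then allow withdrawals to uncover items, and we subsidize the sets that are barely worth keeping. This gives a deterministic $(H_k-\gamma_k+\varepsilon)$-approximation, where $\gamma_k\ge 3/160$ for all $k\ge2$ and $\gamma_k\to0.069\ldots$ It runs in time polynomial in the input size, $k$ and $1/\varepsilon$, and it extends to integer-valued submodular cover.

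## 1 Introduction

An instance of the WEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of items and a collection $\mathcal F$ of $m$ subsets of $E$. Each $S\in\mathcal F$ has at most $k$ items and a cost $c_S>0$. We seek a cheapest sub-collection whose union is $E$. We write $OPT$ both for an optimal solution and for its cost. In the more general SUBMODULAR COVER PROBLEM we have a value oracle for an integer-valued monotone submodular function $f$ on $\mathcal F$, with $f(\emptyset)=0$ and $f(\{S\})\le k$ for all $S$. We seek a cheapest $A\subseteq\mathcal F$ with $f(A)=f(\mathcal F)$.

The greedy algorithm has ratio $H_k=\sum_{j=1}^k 1/j$ for both problems, as shown by Chvátal [1] and Wolsey [15]. Trevisan [14] proved that a ratio of $\ln k-O(\ln\ln k)$ is hard to achieve. For unweighted $k$-set cover, Duh and Fürer [2] obtained $H_k-\frac12$, and Fürer and Yu [3] raised the gain over $H_k$ to about $0.64$ for large $k$.

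With general costs, the first gain is due to Hassin and Levin [6], whose greedy algorithm with withdrawals (GAWW) has ratio at most $H_k-\frac{k-1}{8k^9}$. Gupta, Lee and Li [5] used non-oblivious local search to obtain $H_k-\frac1{8k}+\varepsilon$ in polynomial time, and $H_k-\Omega(\log^2k/k)$ in time polynomial for constant $k$. These are the best published bounds we know. For submodular cover with general costs we know of no published improvement on $H_k$.

GAWW restricts regret in three ways. It withdraws only $l=1$ set at a time. It prefers a greedy step unless the withdrawal is cheaper by a factor $\alpha=1-k^{-3}$. And it never uncovers an item. Hassin and Levin proposed relaxing the first restriction, and conjectured that the ratio decreases with $l$. We ask which of the restrictions actually hold the algorithm back, and we prove the following.

- **The first restriction helps.** Let $0<1-\alpha\le\frac1{8k}$. For $l=1$ the gain is at least $(1-\alpha)(H_k-4)/10$ (Theorem 2). For the original algorithm this raises the proven gain from order $k^{-8}$ to order $k^{-3}\log k$. For fixed $l\ge2$ and large $k$, the gain is at most $30l^2(1-\alpha)H_k/\sqrt k$ (Theorem 7). This refutes the conjecture.
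- **Tuning the first two cannot give a constant gain.** For all $\alpha$ and $l$ the gain is at most $4H_k^2/k$ (Theorem 3).
- **A constant gain is possible without the third.** An algorithm that may uncover items, and that uses subsidized costs, has ratio $H_k-\gamma_k+\varepsilon$, even for submodular cover (Theorem 13). Here
$$\gamma_k=\sum_{y=2}^k\frac{3(y-1)}{2y(3y-1)(3y+2)},$$
so $\gamma_2=\frac3{160}$, $\gamma_8>\frac1{20}$ and $\gamma_k\to0.069\ldots$

Like the bad example in [6], our lower bounds resolve in the worst way the ties that the algorithm leaves open.

Several of our tools come from earlier work. Non-oblivious local search is due to Khanna et al. [9]. Gupta, Lee and Li [5] applied it to set cover with costs that depend on the number of items assigned to a set, and they used graphs of large girth for lower bounds. Exchanging one set for two is standard in unweighted packing [8]. The exchange theorem of Greene and Magnanti [4] was used to analyze local search in [10, 13]. Singer and Thiery [12] combined a greedy order with local search for weighted matroid intersection. Our new algorithmic ingredient is a subsidy that expires as the greedy price rises.

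**Paper overview:** Section 2 defines GAWW with general parameters, and Section 3 analyzes it for $l=1$. Section 4 constructs the bad instances. Section 5 presents the new algorithm, and Section 6 analyzes it. Section 7 lists open questions.

## 2 The greedy algorithm with withdrawals

Fix $0<\alpha\le1$ and $l\ge1$, and put $\beta=1-\alpha$. The algorithm first closes $\mathcal F$ under subsets, giving each subset the cost of its cheapest superset. It maintains a collection $SOL$, initially empty, and the set $U$ of uncovered items. It has two kinds of steps.

- A *greedy step* inserts a set $S$ that meets $U$. Its ratio is $c_S/|S\cap U|$.
- A *withdrawal step* removes between $1$ and $l$ sets from $SOL$. It inserts at most $lk$ sets, which must cover the removed sets and at least one item of $U$. Its ratio is the change in cost divided by the number of newly covered items.

Let $g$ and $w$ be the smallest ratios of the two kinds, with $w=\infty$ if there is no withdrawal step. While $U\neq\emptyset$, the algorithm makes a best withdrawal step if $w<\alpha g$, and a best greedy step otherwise. Each newly covered item receives the ratio of the step as its *price*. The cost of $SOL$ is then the sum of the prices.

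Ties are broken in favor of inclusion-minimal sets, which keeps the sets of $SOL$ disjoint [6, Lemma 4]. Let $\rho(k,\alpha,l)$ be the supremum of the approximation ratio over all instances and all resolutions of the remaining ties. The algorithm of [6] is the case $l=1$, $\alpha=1-k^{-3}$.

## 3 The analysis for one withdrawal

In this section $l=1$. We may assume that the sets of $OPT$ are disjoint.

Prices need not increase during the run, so we introduce a clock. The *time* of an iteration is the maximum of $\min\{g,w/\alpha\}$ over this iteration and all earlier ones. Let $t_e$ be the time of the iteration that first covers $e$. Since $g$ never decreases, the price of $e$ equals $t_e$ if this is a greedy step. It is at most $\alpha t_e$ if this is a withdrawal step.

The *state at time $t$* is the state after all iterations of time at most $t$. In this state all greedy ratios are at least $t$, and all withdrawal ratios are at least $\alpha t$. Hence the number $n_O(t)$ of uncovered items of $O\in OPT$ satisfies
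$$n_O(t)\le N_O(t):=\min\{k,\lfloor c_O/t\rfloor\}.$$
For $e\in O$ we write $c_e,n_e,N_e$ for $c_O,n_O,N_O$.

Let $T=\sum_e t_e$, and let $T'$ be the part of this sum due to items first covered in withdrawal steps. Put $\sigma_O=\int_0^\infty(N_O-n_O)\,dt$ and $\sigma=\sum_O\sigma_O$. Then $\sigma=H_k\,OPT-T$, so the final cost is at most
$$H_k\,OPT-(\sigma+\beta T').\tag{1}$$

A set inserted by a greedy step is its own *root*. A set inserted by a withdrawal step inherits the root of the withdrawn set. Since $l=1$, all sets of $SOL$ that ever contain a given item have the same root. Let $F_X(t)$ be the set of items with root $X$ that are covered at time $t$.

**Lemma 1** *If a greedy step inserts $X$ at ratio $p$, then for all $t\ge p$,*
$$p|X|\le\sum_{e\in F_X(t)}\big(c_e-\alpha t\,n_e(t)\big).$$

**Proof:** The terms of the sum are nonnegative, and the sets of $SOL$ with root $X$ partition $F_X(t)$. It suffices to show that the items of each such set $Y$ contribute at least $p|Y\cap X|$.

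Suppose that some set of $OPT$ meeting $Y$ has an uncovered item. Then replacing $Y$ by the sets of $OPT$ that meet it is a legal step. Its ratio is at least $\alpha t$, so the contribution is at least $c_Y$. Also $c_Y\ge p|Y\cap X|$, because $Y$ was available when $X$ was chosen.

Otherwise each $e\in Y\cap X$ contributes $c_e\ge p$. ■

**Theorem 2** *If $0<\beta\le\frac1{8k}$, then $\rho(k,\alpha,1)\le H_k-\beta(H_k-4)/10$.*

**Proof:** Write $x=c_e/t$, and let $\{x\}$ be its fractional part. Then
$$x-\alpha n_e\le\{x\}+(x-k)^++(N_e-n_e)+\beta k.\tag{2}$$
We divide the inequality of Lemma 1 by $t$ and apply (2). We then integrate over $[p,2p]$ against the density $p^2/t^2$, which is at most $1$ and has total mass $p/2$. An item $e$ with root $X$ appears only for $t\ge t_e$, and $t_e\ge p$.

For $e\in X$, combine the term $\{x\}$ with the item's share $p/t$ of the left side. Put $z=c_e/p$. The integral of $\{x\}-\frac12$ over any interval is at most $\frac18$, so
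$$\int_p^{2p}\Big(\{x\}-\frac pt\Big)\frac{p^2}{t^2}\,dt=\frac{p^2}{c_e}\int_{z/2}^z\Big(\{x\}-\frac xz\Big)dx\le\frac{p^2}{c_e}\cdot\frac{1-z}8=-\frac18\Big(t_e-\frac{t_e^2}{c_e}\Big).$$
For $e\notin X$, the term $\{x\}$ contributes at most $t_e/2$. For every item $e\in O$, the last three terms of (2) contribute at most
$$\frac k2\Big(\frac{c_O}k-t_e\Big)^++\sigma_O+\frac{\beta k}2t_e .$$

We have $\sum_{e\in O}(c_O/k-t_e)^+\le\int_0^{c_O/k}(k-n_O)\,dt\le\sigma_O$. The $j$-th largest time in $O$ is at most $c_O/j$, so $\sum_e t_e^2/c_e\le2\,OPT$. Summing over all roots therefore gives
$$\tfrac18(T-T'-2\,OPT)\le\tfrac12T'+\tfrac32k\sigma+\tfrac12\beta kT.$$
Using $\beta k\le\frac18$ and $T=H_k\,OPT-\sigma$, we obtain
$$\Big(\frac{H_k}2-2\Big)OPT\le5T'+\Big(12k+\frac12\Big)\sigma\le\frac5\beta(\sigma+\beta T').$$
The claim follows from (1). ■

## 4 Bad instances

To bound a ratio from below, it suffices to consider steps that insert original sets of $\mathcal F$ rather than their subsets.

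We use the fact that every finite loopless multigraph has a finite covering graph of arbitrarily large girth. To see this, let $A$ be its edge set. For each edge $f=xx'$ and each $z\in\mathbb Z_2^A$, join $(x,z)$ to $(x',z+1_f)$. A cycle in the new graph projects to a non-backtracking closed walk that uses every edge an even number of times. So the girth at least doubles, and we can repeat.

**Theorem 3** *For all $k\ge3$, $l\ge1$ and $0<\alpha\le1$, we have $\rho(k,\alpha,l)\ge H_k-4H_k^2/k$.*

**Proof:** Let $G$ be a $k$-regular graph with girth greater than $l$, and let $N$ be $k-2$ times its number of edges. Take $N$ disjoint *planted* sets of cost $1+\delta$, each with items indexed $1,\dots,k$.

For each index $j$ take a copy $G_j$ of $G$, and distribute the items of index $j$ among its edges, $k-2$ to each. Give each edge two further items, one for each endpoint. Each edge is then a set of $k$ items, and we give it cost $k/j$. The $k$ further items at a vertex of $G_j$ form a set of cost $2k/j$.

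We claim that the algorithm may buy the edges of $G_k,G_{k-1},\dots,G_1$ by greedy steps. During stage $j$, put $t=1/j$, and call $c_S-t|S\cap U|$ the reduced cost of $S$. All reduced costs are nonnegative, and only unbought edges of $G_j$ have reduced cost zero. So these edges are the best greedy steps. For $i\ge j$, a vertex of $G_i$ has reduced cost at least $k/i$.

Consider a withdrawal step. A withdrawn edge that is inserted again pays for itself. The other withdrawn edges form a forest, all of whose vertices must be inserted. In each $G_i$ this forest has at least as many vertices as edges. So the inserted reduced cost is at least the withdrawn cost, and the ratio is at least $t$. This proves the claim.

The algorithm pays $C=\frac k{k-2}NH_k$. The planted sets and the vertices form a cover of cost $(1+\delta)N+4C/k$. As $\delta\to0$, the ratio is at least $(1/H_k+4/k)^{-1}\ge H_k-4H_k^2/k$. ■

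We now turn to the conjecture. With $l\ge2$, the algorithm can be led to merge many of its sets and then cut the union along different lines. It then holds sets that mix recent items with old ones, and the old ones make these sets too expensive to withdraw. The new cut cannot be undone, since that would require withdrawing more than $l$ sets.

**The instance.** Fix $l\ge2$, let $k$ be large, and let $0<\beta\le1/k$. Put
$$b=\Big\lfloor\frac{\sqrt k}{5l}\Big\rfloor,\qquad a=4lb,\qquad v=4l+1,\qquad J=\lceil10lH_k\rceil .$$
Then $vb=a+b\le\sqrt k$. For large $k$ we also have $b\ge2v$, $b-v\ge2lJ$ and $v/b\le30l^2/\sqrt k$.

Let $D$ be large, and let $N$ be a multiple of $2^Dab^2$. For each *scale* $c=2,4,\dots,2^D$, take $N/c$ planted sets of cost $(1+\delta)c$. All planted sets are disjoint. A planted set of scale $c$ has items indexed $j=1,\dots,\min\{k,c-1\}$. Item $j$ has scale $c$ and *time* $c/j>1$.

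Split the items of each scale and index into groups of $b^2$. Each group is the new block of an $(a+b)\times(a+b)$ *table*
$$\begin{pmatrix}\text{new items }(b\times b)&\text{empty}\\ \text{old items }(a\times b)&\text{old items }(a\times a)\end{pmatrix}.$$
The time of a table is the time of its new items. The $a+b$ new items in the first $v$ columns are called *tickets*.

The rows, with the tickets deleted, are the *input cells* of the table. The first $b$ of them are *fresh* and the others are *old*. The columns are the *output cells*. The first $b$ of them are *guarded*: their new items are *passengers* and their old items are *guards*. The remaining output cells are *retired*.

We fill the old rows of a table with time in $(c,2c]$, where $c$ is a power of $2$, as follows.

- If $c>J$, we use $a$ ticket-free guarded cells of earlier tables, written with their passengers first. All these passengers have scale $c$ and one common index in $[2l,J]$. No cell is used twice.
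- If $c\le J$, each old row consists of $a+b$ additional *dummy* items, which have scale $c$ and time $\frac1{2l}$.

There are enough cells for the first case. Fewer than $NH_k/c$ items have time in $(c,2c]$, so at most $4lNH_k/(cb)$ cells are needed. Each of the at least $8lH_k$ permitted indices supplies at least $N/(2cb)$ cells, in batches of $a$.

A planted item thus starts in a fresh cell or as a ticket, and becomes a passenger. It may later become a guard, and later still it may retire. Every item lies in at most three tables.

Order the input cells of each table as $R_1,\dots,R_{a+b}$, with $R_1$ fresh and $R_2$ old. For $2\le i\le a+b$, the *merged set* $M_i$ consists of $R_1\cup\dots\cup R_i$ and the first $i-1$ tickets. It has at most $k$ items.

Let $\alpha'<\alpha$ be sufficiently close to $\alpha$. The price of a ticket is $\alpha'$ times its time, and the price of any other item is its time. The collection $\mathcal F$ consists of the planted sets, the cells and the merged sets. The cost of a cell or merged set is the sum of the prices of its items.

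Call an item *eligible* if it is a dummy, or a non-ticket with index in $[2l,J]$. All old items of tables are eligible. Since $b-v\ge2lJ$, we have the following property.

(P) An eligible item of scale $c$ has time at most $c/(2l)$. Any $b-v$ eligible items of scale $c$ have total price at least $c$.

**Lemma 4** *After multiplying $N$ by a suitable integer, we may assume the following. A planted set meets each table in at most one item. A cell that shares two items with a table is a cell of that table. Distinct cells share at most one item.*

**Proof:** Form a multigraph on the planted sets and the tables. Each planted item joins its planted set to the table in which it is new. Each reused cell joins the table that outputs it to the table that takes it as input. A covering graph describes another instance of the same form, so we may assume that the girth exceeds $6$.

Two items of one planted set in a common table would give two different paths of length at most $3$ between the same vertices. This proves the first statement.

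Suppose that two items lie in the same two tables. Each item gives a path of length at most $2$ between these tables, so the paths coincide. The length cannot be $2$, because a row and a column of the middle table share at most one item. Thus both items lie in a cell common to the two tables. Distinct cells of one table share at most one item, and the other two statements follow. ■

**The intended run.** First buy the dummy cells by greedy steps. Then process the tables one at a time, in nondecreasing order of time. For each table:

1. Buy its fresh cells by greedy steps, with $R_1$ last.
2. With $M_1=R_1$, replace $M_{i-1}$ and $R_i$ by $M_i$, for $i=2,\dots,a+b$.
3. Replace $M_{a+b}$ by the output cells.

Let $t$ be the time of the current table, or $\frac1{2l}$ in the initial phase. The intended greedy steps have ratio $t$. Each intended withdrawal step covers one ticket and has ratio $\alpha't$. All uncovered items have time at least $t$, and all items of time less than $t$ are covered.

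**Lemma 5** *Throughout the intended run, $c_S\ge t|S\cap U|$ for every $S\in\mathcal F$. Equality holds only for cells contained in $U$.*

**Proof:** A planted set of scale $c$ has at most $c/t$ items of time at least $t$. The claim is clear for a cell without tickets, and for a set without uncovered items.

It remains to consider a set $S$ that has an uncovered item and contains tickets. Let $\tau\in(c,2c]$ be the time of these tickets, so $t\le\tau$. The set $S$ contains at least $b$ old items of scale $c$, whose times are below $\tau/4$.

If $t\le\alpha'\tau$, every uncovered item of $S$ has price at least $t$. The inequality is strict because the prices in $S$ are not all equal. If $t>\alpha'\tau$, those old items are covered, and by (P) their prices sum to at least $c$. The tickets fall short of $t$ by at most $\sqrt k(1-\alpha')\tau<c$ in total. ■

**Lemma 6** *Before an intended greedy step, all withdrawal ratios are at least $\lambda=\alpha t$. Before an intended withdrawal step, they are at least $\lambda=\alpha't$.*

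**Proof:** We assign weights to the items. An uncovered item has weight $\lambda$. Suppose that $X\in SOL$ is a guarded cell and is not an input of the current table. Then its passengers have weight $0$, and each of its guards has weight $c_X/a$. We call these guards *heavy*. The weight of any other covered item is its price.

Each set of $SOL$ has weight equal to its cost. Let $W$ be the union of at most $l$ sets of $SOL$. It suffices to prove that
$$\text{weight}\big(S\cap(U\cup W)\big)\le c_S\qquad\text{for every }S\in\mathcal F.\tag{3}$$

A heavy item of scale $c$ has $c<t$. Its weight is at most $(2cb+ac/(2l))/a=c/l$. Together with (P), this shows:

(Q) If $c<t$, every item of scale $c$ is covered and has weight at most $c/l$.

*Planted sets.* Let $S$ have scale $c$. If $c<t$, then $|S\cap W|\le l$ by Lemma 4, and (Q) gives (3). If $c\ge t$, no item of $S$ has yet been an old item of a table. Its items of positive weight are therefore uncovered or new in the current table. There are at most $c/t$ of them, and each weighs at most $t$.

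*Cells with a heavy item.* If $S\in SOL$, then (3) is clear. Otherwise let $e\in S$ be heavy, with scale $c$. Then $S$ is one of the following: the fresh or dummy cell of $e$, the cell in which $e$ was a passenger, or the retired cell that $e$ will enter.

In each case all items of $S$ have scale at most $c$, and at least $b-v$ of them are eligible items of scale $c$. So $c_S\ge c$ by (P). The current table has no heavy item, so $S$ is not one of its cells. By Lemma 4, each set of $SOL$ meets $S$ in at most one item. Now (Q) gives (3).

*Other cells, and merged sets.* A merged set is a disjoint union of input cells and tickets, and tickets are never heavy. An item that is not heavy weighs at most its price, with one exception. An uncovered ticket of time $t$ exceeds its price by $(\alpha-\alpha')t$ before a greedy step. Tickets of later times cause no excess when $\alpha'$ is close enough to $\alpha$.

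In the exceptional case, the ticket's table has not started merging, and its cell $R_1$ is still uncovered. A merged set containing the ticket contains $R_1$, whose items weigh $\alpha t$ and have price $t$. An output cell containing the ticket has $a>l$ guards in different sets of $SOL$, so one of them lies outside $U\cup W$. In both cases there is a positive margin independent of $\alpha'$. It absorbs the excess when $\alpha'$ is close enough to $\alpha$. ■

**Theorem 7** *For every $l\ge2$ there is $k_0$ such that, for $k\ge k_0$ and $0<\beta\le1/k$,*
$$\rho(k,\alpha,l)\ge H_k-30l^2\beta H_k/\sqrt k .$$

**Proof:** By Lemmas 5 and 6, each intended step is a best step of the kind that the algorithm selects. The inserted sets are also minimal. For greedy steps this follows from the equality case of Lemma 5, since no cell contains another. For withdrawal steps, the inserted sets partition the withdrawn items together with a single ticket. So the intended run is a possible run.

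A fraction $v/b$ of the items of each scale and index are tickets. The algorithm therefore pays at least $(D-\log_2k)NH_k\big(1-(1-\alpha')v/b\big)$. The planted sets and the dummy cells form a cover of cost $(1+\delta)DN+O(N)$, where the implied constant is independent of $D$. Let $\alpha'\to\alpha$, $\delta\to0$ and $D\to\infty$. ■

**Corollary 8** *For every fixed $l\ge2$ and all large $k$, we have $\rho(k,\alpha,l)>\rho(k,\alpha,1)$ whenever $0<\beta\le\frac1{8k}$. In particular this holds for $\alpha=1-k^{-3}$.*

## 5 The greedy algorithm with subsidies

We describe the new algorithm in terms of a matroid on $E$ with rank function $r$. Each $S\in\mathcal F$ is a subset of $E$ of rank at most $k$. A cover is a sub-collection whose union is spanning, and we assume that one exists. Set cover is the case in which all sets are independent.

Submodular cover has this form as well. Give each $S$ its own $k$ items. Call $I$ independent if $\sum_{S\in A}|I\cap S|\le f(A)$ for all $A\subseteq\mathcal F$. This defines a matroid in which $\bigcup_{S\in A}S$ has rank $f(A)$ [7]. Independence can be tested in polynomial time by submodular minimization [11].

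We say that $Y$ is *independent over* $C$ if $r(C\cup Y)=r(C)+|Y|$. A *piece* is a nonempty independent subset of a set $S\in\mathcal F$, and it carries the cost of $S$. The algorithm maintains a collection $SOL$ of disjoint pieces whose union $I$ is independent. It offers a rising price $t$ for each item of $I$.

The *subsidized cost* and the *profit* of a piece with cost $c$ and $y$ items are
$$\Gamma_t(c,y)=\min\Big\{c,\ \ \frac{3y+1}{6y-2}\,c+\frac{y-1}2\,t,\ \ \frac{3y+1}{6y+4}\,c+\frac y2\,t\Big\},\qquad \Pi_t(c,y)=ty-\Gamma_t(c,y).$$
Put
$$a_y=\frac{3y+1}{y(3y+2)},\qquad b_y=\frac{3(3y+1)}{(3y-1)(3y+2)},\qquad d_y=\frac3{3y-1}.$$

**Lemma 9** *The following hold for $c>0$ and $y\ge1$.*

1. *$\Pi_t/t$ is strictly increasing in $t$. It equals $0,\frac16,\frac13$ at $t=a_yc,\ b_yc,\ d_yc$, respectively.*
2. *$\Gamma_t$ is concave in $t$. Its right derivative is $\frac y2$ if $\Pi_t<\frac t6$, and $\frac{y-1}2$ if $\frac t6\le\Pi_t<\frac t3$. If $\Pi_t\ge\frac t3$, then $\Gamma_t=c$ and the right derivative is $0$.*
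3. *$y<1/a_y<y+\frac13$ and $1/b_y<y$.*

**Proof:** We have $a_y<b_y<d_y$. The third term of the minimum is smallest for $t\le b_yc$, the second for $b_yc\le t\le d_yc$, and the first for $t\ge d_yc$. Parts 1 and 2 follow by substitution. For part 3, note that $1/a_y=y+\frac y{3y+1}$ and $1/b_y=y-\frac2{9y+3}$. ■

A piece of $SOL$ is *tentative* if its profit is less than $t/3$. Only tentative pieces are subsidized, and only they may be withdrawn. Let $Z$ be the union of the other pieces.

To guarantee progress, we evaluate a candidate piece $Y$ by its *bid* $\Pi_t(c_Y+\eta,|Y|)$, where $\eta$ is a small fee.

**Algorithm GAWS:**

1. **Initialization:** Let $c^*$ be the least number such that the sets of cost at most $c^*$ form a cover. Then $c^*\le OPT\le mc^*$. Discard all sets of cost above $mc^*$. Set $\eta:=\varepsilon c^*/(2km)$, $SOL:=\emptyset$ and $t:=0$.

2. **Iteration:** While $t<\frac32(mc^*+\eta)$, set $t:=t+\eta$ and apply the following steps until neither is possible.

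   (a) **Insertion step:** Find a piece $Y$ that is independent over $Z$ and has bid at least $qt/3$, where $q=|I|+|Y|-r(I\cup Y)$. Choose a maximal $I'\subseteq I\setminus Z$ that is independent over $Z\cup Y$. It omits exactly $q$ items of $I\setminus Z$. Withdraw the pieces containing these items, and insert $Y$.

   (b) **Exchange step:** Find a tentative piece $X$, and one or two disjoint pieces whose union is independent over $I\setminus X$ and whose total bid is at least the profit of $X$. Replace $X$ by these pieces.

3. Return the sets of $\mathcal F$ from which the pieces of $SOL$ were taken.

Both steps may uncover items. We follow the run through the potential
$$\Psi=t\,r(E)-\sum_{X\in SOL}\Pi_t(c_X,|X|)=t\big(r(E)-|I|\big)+\sum_{X\in SOL}\Gamma_t(c_X,|X|)\ \ge 0 .$$

**Lemma 10** *Each step decreases $\Psi$ by at least $2\eta/5$. For $0<\varepsilon\le1$, the running time is polynomial in the input size, $k$ and $1/\varepsilon$.*

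**Proof:** In both steps the total bid is at least the withdrawn profit. The slope of $\Gamma_t$ in $c$ is at least $2/5$, so the profit of an inserted piece exceeds its bid by at least $2\eta/5$.

There are $O(km^2/\varepsilon)$ iterations. Each rise in $t$ increases $\Psi$ by at most $\eta\,r(E)\le\eta km$. So there are $O(k^2m^3/\varepsilon)$ steps.

To search for an insertion step within $S$, take a maximal subset of $S$ that is independent over $I$. Extend it to a maximal subset that is independent over $Z$, and test every prefix. Each prefix minimizes $q$ among the pieces of its size.

To search for an exchange step, enumerate $X$, the one or two sets, and the sizes of the pieces. The existence of the pieces is then a matroid intersection problem. ■

## 6 The analysis of algorithm GAWS

We use the following theorem of Greene and Magnanti [4]. If $P$ and $K$ are bases of a matroid and $P$ is partitioned into $X_1,\dots,X_s$, then $K$ has a partition $K_1,\dots,K_s$ such that every $(P\setminus X_i)\cup K_i$ is a basis. Counting items shows that $|K_i|=|X_i|$ and that these unions are disjoint.

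Fix a basis $B$ contained in the union of $OPT$. Partition it into sets $B_O\subseteq O$, for $O\in OPT$, and put $\bar c_O=c_O+\eta$. Define the nonincreasing function
$$h_O(t)=\frac12\sum_{y=1}^{|B_O|}\Big(\mathbf 1[t<a_y\bar c_O]+\mathbf 1[t<b_y\bar c_O]\Big).$$
We will show that $\Psi$ grows at rate at most $\sum_O h_O(t)$.

Consider the end of an iteration. Choose $U\subseteq B$ that completes $I$ to a basis. Then choose $K\subseteq B\setminus U$ that completes $Z\cup U$ to a basis. Both $I\setminus Z$ and $K$ are bases after contracting $Z\cup U$. So $K$ has a partition into sets $K_X$, one for each tentative piece $X$, such that $|K_X|=|X|$ and $U\cup K_X$ is independent over $I\setminus X$.

Let $n_O=|U\cap B_O|$ and $m_O=|K\cap B_O|$. The set $U\cap B_O$, together with any $i$ items of $K\cap B_O$, is independent over $Z$ and has $q\le i$. Since no insertion step is possible,
$$\Pi_t(\bar c_O,n_O+i)<it/3\qquad\text{whenever }0\le i\le m_O\text{ and }n_O+i\ge1.\tag{4}$$

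Call $O$ *eager* if $\Pi_t(\bar c_O,n_O+1)\ge t/6$. Call an item of $K\cap B_O$ eager if $O$ is eager.

**Lemma 11** *At the end of an iteration, the right derivative of $\Psi$ in $t$, with $SOL$ held fixed, is at most*
$$\sum_{O}n_O+\frac12\sum_{O\text{ not eager}}m_O.$$

**Proof:** We first show that an eager set has $m_O\le1$. By Lemma 9 it satisfies $\bar c_O/t\le1/b_{n_O+1}<n_O+1$. Hence $\Pi_t(\bar c_O,n_O+2)>t$, and $m_O\ge2$ would contradict (4).

An eager item $e\in K_X\cap B_O$ gives a piece $(U\cap B_O)\cup\{e\}$ with bid at least $t/6$. Two eager items of $K_X$ come from different sets of $OPT$, so they would give an exchange step. Thus $K_X$ has at most one eager item. If the profit of $X$ is below $t/6$, then even one eager item would give an exchange step.

By Lemma 9(2), the right derivative of $\Gamma_t(c_X,|X|)$ is therefore at most half the number of non-eager items of $K_X$. Pieces that are not tentative contribute nothing. Finally, $r(E)-|I|=\sum_O n_O$. ■

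**Lemma 12** *If $O$ is eager, then $n_O\le h_O(t)$. Otherwise $n_O+m_O/2\le h_O(t)$.*

**Proof:** Let $N$ be the number of indices $y\le|B_O|$ with $t<a_y\bar c_O$. By Lemma 9(3) these indices are $1,\dots,N$. Since $a_y<b_y$, we have $h_O(t)\ge N$. Inequality (4) with $i=0$ gives $n_O\le N$. This settles the eager case and the case $m_O=0$. It also settles the case $N=|B_O|$, because $n_O+m_O\le|B_O|$.

In the remaining case put $x=\bar c_O/t$ and $s=N-n_O\ge0$. Since $\Gamma_t\le\bar c_O$, inequality (4) with $i=m_O$ gives $n_O+m_O-x<m_O/3$. That is,
$$m_O<\tfrac32(x-n_O).$$

- Suppose that $t<b_{N+1}\bar c_O$. Then $h_O(t)\ge N+\frac12$. Also $x\le1/a_{N+1}<N+\frac43$, so $m_O<\frac32s+2$. Hence $m_O\le2s+1$, and $n_O+m_O/2\le N+\frac12$.

- Suppose that $t\ge b_{N+1}\bar c_O$. Then $x<N+1$. Since $O$ is not eager, $s\ge1$. So $m_O<\frac32(s+1)\le2s+1$. Hence $m_O\le2s$, and $n_O+m_O/2\le N$. ■

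**Theorem 13** *For all $k\ge1$ and $0<\varepsilon\le1$, GAWS is a deterministic $(H_k-\gamma_k+\varepsilon)$-approximation algorithm for weighted $k$-set cover, and for submodular cover with an integer-valued function satisfying $f(\{S\})\le k$. Its running time is polynomial in the input size, $k$ and $1/\varepsilon$.*

**Proof:** The running time is bounded by Lemma 10.

For fixed $SOL$, the potential is concave in $t$. By Lemmas 11 and 12, raising the price from $t$ to $t+\eta$ increases it by at most $\eta\sum_Oh_O(t)$. This also holds at $t=0$, where $\Psi=0$ and $\sum_Oh_O(0)=r(E)$. Steps only decrease $\Psi$. Since $h_O$ is nonincreasing and at most $k$, the final potential is at most
$$\sum_O\Big(\eta k+\int_0^\infty h_O(t)\,dt\Big)=\sum_O\Big(\eta k+\bar c_O\sum_{y=1}^{|B_O|}\frac{a_y+b_y}2\Big).$$
Now
$$\frac{a_y+b_y}2=\frac{(3y+1)(6y-1)}{2y(3y-1)(3y+2)}=\frac1y-\frac{3(y-1)}{2y(3y-1)(3y+2)}.$$
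The final potential is therefore at most $(H_k-\gamma_k)OPT+2km\eta\le(H_k-\gamma_k+\varepsilon)OPT$.

At termination $t\ge\frac32(mc^*+\eta)$, and $b_y<d_y\le\frac32$ for all $y$. So every $h_O(t)$ is zero. By Lemma 12 we get $U=\emptyset$, which means that $I$ is a basis. Also no piece is subsidized, so $\Psi$ equals the total cost of the pieces. This is at least the cost of the returned cover. ■

## 7 Discussion

We have shown that, for large $k$, allowing the greedy algorithm to withdraw more sets can make it worse. Corollary 8 does not cover small values of $k$, and the conjecture of [6] may still hold there.

For $l=1$ and the best choice of $\alpha$, Theorems 2 and 3 place the gain between the orders $\log k/k$ and $\log^2k/k$. We leave the exact order open.

Theorem 3 concerns the family of algorithms in Section 2. It does not rule out a constant gain by every algorithm that keeps covered items covered. GAWS departs from that family both by uncovering items and by using subsidies, and our proof uses both.

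We have not optimized $\gamma_k$. Larger exchanges and more subsidy levels may increase it. It would be interesting to know whether the gain for submodular cover can grow without bound as $k\to\infty$.

## References

[1] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, **4**, 233-235, 1979.

[2] R. Duh and M. Fürer, "Approximation of k-set cover by semi-local optimization," *Proc. STOC 1997*, 256-264.

[3] M. Fürer and H. Yu, "Packing-based approximation algorithm for the k-set cover problem," *Proc. ISAAC 2011*, 484-493.

[4] C. Greene and T. L. Magnanti, "Some abstract pivot algorithms," *SIAM Journal on Applied Mathematics*, **29**, 530-539, 1975.

[5] A. Gupta, E. Lee and J. Li, "A local search-based approach for set covering," *Proc. SOSA 2023*; arXiv:2211.04444.

[6] R. Hassin and A. Levin, "A better-than-greedy approximation algorithm for the minimum set cover problem," *SIAM Journal on Computing*, **35**, 189-200, 2005.

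[7] T. Helgason, "Aspects of the theory of hypermatroids," *Hypergraph Seminar*, Lecture Notes in Mathematics **411**, 191-213, 1974.

[8] C. A. J. Hurkens and A. Schrijver, "On the size of systems of sets every t of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems," *SIAM Journal on Discrete Mathematics*, **2**, 68-72, 1989.

[9] S. Khanna, R. Motwani, M. Sudan and U. V. Vazirani, "On syntactic versus computational views of approximability," *SIAM Journal on Computing*, **28**, 164-191, 1998.

[10] J. Lee, M. Sviridenko and J. Vondrák, "Matroid matching: the power of local search," *SIAM Journal on Computing*, **42**, 357-379, 2013.

[11] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *Journal of Combinatorial Theory B*, **80**, 346-355, 2000.

[12] N. Singer and T. Thiery, "Better approximation for weighted k-matroid intersection," *Proc. STOC 2025*.

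[13] V. Traub and R. Zenklusen, "Local search for weighted tree augmentation and Steiner tree," *Proc. SODA 2022*; arXiv:2107.07403.

[14] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC 2001*, 453-461.

[15] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, **2**, 385-393, 1982.
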